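# Pooling the Sources: A Short Proof of Shadow-Variable Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can misrepresent a target population when participation depends on potential outcomes. The main theorem of *Beyond Ignorable Selection: Causal Fusion with Shadow Calibration* shows that a shadow variable and a completeness condition still identify the target outcome laws and treatment effects. We give a shorter proof of the whole theorem under the same hypotheses. The proof takes densities with respect to the pooled population, as in the classical theory of sufficient statistics. On this scale, each source's joint density of outcome and shadow variable equals its density of the outcome alone. The definition of the selection tilt is then already an identity between joint laws, and one integral yields both the recovery equation and the target conditional density. No reverse kernel, selection odds, or earlier identification result is needed.

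## 1 Introduction

A randomized controlled trial (RCT) measures treatment effects among its participants. Decisions often concern a wider population, represented by an observational study (OBS) in which treatment may be confounded. The usual way to connect the two assumes that effects agree across sources once covariates are fixed (Colnet et al., 2020).

The paper introducing Causal Fusion with Shadow Calibration (CFSC; Anonymous, n.d.) drops this assumption. Its Theorem 1 identifies target effects through a shadow variable, which is independent of the source given the covariates and a potential outcome. Existing arguments for results of this kind pass through the law of the shadow variable given the outcome, which we call the *reverse kernel*, or through the odds of selection.

However, neither object appears in the conclusion, and the proof can do without both. Consider a job-training study, and tabulate the pooled population with later earnings in the rows and prior earnings in the columns. If participation depends only on the row, each source's table is the pooled table with its rows rescaled. Provided the trial covers the target's rows, the target table is therefore the trial table with its rows rescaled. Its column sums give the recovery equation, and its normalized columns give the target conditional laws.

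We turn this observation into a general proof. This note contributes the following:

- We prove every assertion of the CFSC identification theorem, allowing unbounded tilts, one-sided overlap, and completeness only on the specified ratio class.
- We obtain the existence of the shadow density ratio, the recovery equation, and the conditional density from a single integral.
- We compare the proof with the shortest earlier arguments we know and list the steps it removes.

## 2 Related Work

### 2.1 Data Fusion

Trial results can be transported by adjusting for measured covariates (Dahabreh et al., 2018), or used to correct a confounded observational estimate (Kallus et al., 2018). Colnet et al. (2020) review both approaches. CFSC extends the second to nonignorable trial participation and supplies an identification theorem, an estimator, and consistency results. This note concerns the identification theorem, whose statement and assumptions belong to that paper.

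### 2.2 MNAR Identification

For outcomes missing not at random (MNAR), d'Haultfoeuille (2010) combines an inverse-probability moment equation with completeness. Zuo et al. (2026) restate that argument and apply it to conditional treatment effects. Miao et al. (2015) use an odds-ratio factorization, and Li et al. (2023, equation 1) give a compact moment equation in terms of selection odds. Our use of completeness is the standard one from this literature. The simplification lies in reaching the equation and recovering the target law.

### 2.3 Label Shift and Sufficiency

The shadow exclusion restriction is also known as label shift, a connection made explicit by Miller & Futoma (2023). For finitely many labels, the recovery equation appears in Lipton et al. (2018) and the conditional-law formula in Saerens et al. (2002). Lee et al. (2023, Lemma 1) establish identification under completeness. Tasche (2026, Sections 2.2 and 3.1) derives the change-of-measure formulas for general label spaces, assuming joint absolute continuity.

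The identity at the center of our proof, equation 8, is thus known. It is also equation 28 of the CFSC paper. The device we use to reach it comes from Halmos & Savage (1949): relative to a suitable mixture of the laws in a family, their densities are functions of a sufficient statistic. Here the potential outcome is sufficient for the source. With two sources the device is immediate, and we derive it in place.

## 3 Theory

### 3.1 Problem Setup

Each unit has a source $S\in\{\mathrm{RCT},\mathrm{OBS}\}$, covariates $X$, a shadow candidate $Z$, a treatment $A\in\{0,1\}$, real potential outcomes $Y(0),Y(1)$, and an observed outcome $Y$. The observed laws are those of $(X,Z,A,Y)$ within each source. A quantity is *identified* if these two laws determine it under the assumptions. "Almost every $x$" refers to the OBS covariate law.

**Definition 1 (Target treatment effects).** With $\mu_a^{\mathrm{OBS}}(x)=\mathbb E[Y(a)\mid X=x,S=\mathrm{OBS}]$, the conditional and average effects are

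$$
\tau_{\mathrm{OBS}}(x)=\mu_1^{\mathrm{OBS}}(x)-\mu_0^{\mathrm{OBS}}(x),\qquad
\psi_{\mathrm{OBS}}=\mathbb E[\tau_{\mathrm{OBS}}(X)\mid S=\mathrm{OBS}]. \tag{1}
$$

**Assumption 1 (Basic causal and support conditions).**

(i) *Consistency:* $Y=Y(A)$.

(ii) *Randomization:* $A\perp\!\!\!\perp\{Y(0),Y(1),Z\}\mid X,S=\mathrm{RCT}$.

(iii) *Positivity and overlap:* $\epsilon\le\Pr(A=1\mid X,S=\mathrm{RCT})\le1-\epsilon$ for some $\epsilon>0$, and $\Pr(X\in\cdot\mid S=\mathrm{OBS})\ll\Pr(X\in\cdot\mid S=\mathrm{RCT})$.

Treatment in the OBS may be confounded, and $S$ may depend on the potential outcomes given $X$.

### 3.2 Identification

**Assumption 2 (Shadow-variable conditions).** Both arms satisfy *relevance*, $Z\not\perp\!\!\!\perp Y(a)\mid X,S=\mathrm{RCT}$, and *exclusion*, $Z\perp\!\!\!\perp S\mid X,Y(a)$.

Let $P_{a,x}$ and $Q_{a,x}$ be the laws of $(Y(a),Z)$ given $X=x$ in the RCT and the OBS, respectively. Superscripts $Y$ and $Z$ denote marginals. The **outcome-support condition** is $Q_{a,x}^Y\ll P_{a,x}^Y$ for both arms and almost every $x$. The selection tilt and the shadow ratio are

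$$
r_a(x,\cdot)=\frac{\mathrm dQ_{a,x}^Y}{\mathrm dP_{a,x}^Y},\qquad
d(x,\cdot)=\frac{\mathrm dQ_{a,x}^Z}{\mathrm dP_{a,x}^Z}. \tag{2}
$$

The support condition guarantees that $r_a$ exists. The existence of $d$ will be part of the conclusion.

As in the CFSC paper, $f_a(y\mid\cdot)$ denotes a conditional density of $Y(a)$, with integrals read as sums for discrete outcomes. Define

$$
(K_{a,x}h)(z)=\int h(y)\,f_a(y\mid x,z,\mathrm{RCT})\,\mathrm dy. \tag{3}
$$

**Assumption 3 (Completeness on the ratio class).** For both arms and almost every $x$, the tilt $r_a(x,\cdot)$ belongs to a specified class $\mathcal G_{a,x}$ of nonnegative measurable functions with $P_{a,x}^Y$-mean one. If $g,g'\in\mathcal G_{a,x}$ and $K_{a,x}(g-g')=0$ holds $P_{a,x}^Z$-almost surely, then $g=g'$ holds $P_{a,x}^Y$-almost surely.

**Theorem 1 (Identification of target treatment effects; Theorem 1 of the CFSC paper).** *Suppose that Assumptions 1–3 and the outcome-support condition hold. Then, for both arms and almost every $x$:*

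*(i) The ratio $d(x,\cdot)$ exists and is positive target-almost surely. The tilt $r_a(x,\cdot)$ is identified, up to $P_{a,x}^Y$-null sets, as the only solution $g\in\mathcal G_{a,x}$ of the recovery equation*

$$
K_{a,x}\,g=d(x,\cdot). \tag{4}
$$

*(ii) The target density of $Y(a)$ given $X=x,Z=z$ is identified and equals*

$$
f_a^{\mathrm{SV}}(y\mid x,z,\mathrm{OBS})=\frac{r_a(x,y)\,f_a(y\mid x,z,\mathrm{RCT})}{d(x,z)}. \tag{5}
$$

*Its average over the target law of $Z$ given $X=x$ is*

$$
f_a^{\mathrm{SV}}(y\mid x,\mathrm{OBS})=r_a(x,y)\,f_a(y\mid x,\mathrm{RCT}). \tag{6}
$$

*(iii) If $\mathbb E[|Y(a)|\mid S=\mathrm{OBS}]<\infty$ for both arms, then*

$$
\mu_a^{\mathrm{OBS}}(x)=\int y\,f_a^{\mathrm{SV}}(y\mid x,\mathrm{OBS})\,\mathrm dy, \tag{7}
$$

*and $\tau_{\mathrm{OBS}}$ and $\psi_{\mathrm{OBS}}$ are identified.*

Section 4 explains the argument, and Appendix A.2 gives it in full.

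## 4 Methodology

Fix an arm and a covariate value, and drop them from the notation. The proof has three stages.

**Pooling.** A density ratio does not depend on the base measure, so we choose the pooled law of $(Y(a),Z)$. Relative to it, a source's density is proportional to the conditional probability of belonging to that source. Exclusion says that this probability does not involve $z$. Joint densities and outcome densities therefore coincide, and so do their ratios. The pooled law need not be observed, because it appears in no final formula.

**Slicing.** We cut the reweighted trial law at $Z=z$. The mass of the slice is $d(z)$, which is equation 4. The slice divided by its mass is the target conditional law, which is equation 5.

**Uniqueness.** A single trial arm reveals $P$, and the OBS reveals $Q^Z$. Completeness allows only one admissible reweighting of $P$ to have that $Z$-marginal.

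## 5 Comparison and Example

### 5.1 Comparison with Earlier Proofs

Table 1 lists what each route needs in order to deliver all of Theorem 1. It omits the steps they share: randomization, one marginalization, completeness, and taking means. The CFSC proof also identifies the reverse kernel from data and treats a reference-normalized odds ratio. Those passages can simply be deleted, so we do not count them as savings.

**Table 1: Routes to Theorem 1.**

| Route | Auxiliary objects | Work specific to the route |
|---|---|---|
| Common kernel (CFSC; Lipton et al., 2018) | Joint densities and a reverse kernel shared by the sources | Factor both joint laws through the kernel, then recombine. CFSC argues separately that $d$ exists. |
| Selection odds (d'Haultfoeuille, 2010; Li et al., 2023) | Inverse selection probabilities or odds | Derive positivity of the denominators, obtain the moment equation, convert it to $r$ and $d$ by Bayes' rule, then derive equation 5. |
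| General label shift (Tasche, 2026) | Shared conditional probabilities given the outcome | Derive the assumed condition $Q\ll P$, show that the density depends only on the outcome, then apply the generalized Bayes formula. |
| Pooling (this note) | Two densities relative to the pooled law | Note that both sources occur at $x$ and that both densities depend only on $y$, then normalize a slice. |

Our two densities are rescaled selection probabilities. Unlike the odds route, we never divide by them, so their zeros need no treatment. Unlike the kernel routes, we never form a conditional law of $Z$ given the outcome. The earlier proofs are already short, and the gain consists of removing these constructions and their side conditions.

### 5.2 A Binary Example

Index rows by $y\in\{0,1\}$ and columns by $z\in\{0,1\}$. Let the pooled law be $M$ below, and let units enter the trial with probability $1/4$ when $y=0$ and $3/4$ when $y=1$. Then

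$$
M=\frac18\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
P=\frac1{16}\begin{pmatrix}3&1\\3&9\end{pmatrix},\qquad
Q=\frac1{16}\begin{pmatrix}9&3\\1&3\end{pmatrix}.
$$

The data reveal $P$ and the column sums of $Q$. The row multipliers must satisfy $3r(0)+3r(1)=10$ and $r(0)+9r(1)=6$. The only solution is $r=(3,1/3)$, and rescaling the rows of $P$ by it returns $Q$.

## 6 Conclusion

Relative to the pooled population, exclusion makes the outcome tilt the density ratio of the joint laws. One integral and the completeness assumption then give the full identification theorem. The argument concerns identification only, and stable estimation still requires regularity conditions such as those in the CFSC paper.

## A Additional Details

### A.1 Conventions

Variables take values in standard Borel spaces. Regular conditional laws therefore exist, and the assumed conditional independences hold within almost every stratum $X=x$. For a measure $M$ and a function $u\ge0$, we write $uM$ for the measure with density $u$ relative to $M$.

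By overlap, a property that holds for trial-almost every $x$ also holds for target-almost every $x$. Since $\Pr(S=s\mid X)>0$ almost surely within source $s$, both sources have positive probability at almost every target $x$.

### A.2 Proof of Theorem 1

Fix $a$ and such an $x$, and condition on $X=x$ throughout. Drop $a,x$ from the notation and put $f(y\mid z)=f_a(y\mid x,z,\mathrm{RCT})$.

**Pooling.** Let $M$ be the law of $(Y(a),Z)$ with the sources pooled. By the definition of conditional probability, the law in source $s$ has $M$-density $\Pr(S=s\mid Y(a)=y,Z=z)/\Pr(S=s)$. By exclusion this is a function of $y$ alone, so $P=u(y)M$ and $Q=v(y)M$. Thus $P^Y=uM^Y$ and $Q^Y=vM^Y$, and the definition $Q^Y=rP^Y$ says that $v=ru$ holds $M^Y$-almost surely. Hence

$$
Q(\mathrm dy,\mathrm dz)=r(y)\,P(\mathrm dy,\mathrm dz)=r(y)f(y\mid z)\,\mathrm dy\;P^Z(\mathrm dz). \tag{8}
$$

**Slicing.** Integrating out $y$ gives $Q^Z=(Kr)P^Z$. So $d$ exists and equals $Kr$. As a density of $Q^Z$, it satisfies $0<d<\infty$ on a set of $Q^Z$-probability one. On that set $P^Z(\mathrm dz)=Q^Z(\mathrm dz)/d(z)$, and equation 8 becomes

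$$
Q(\mathrm dy,\mathrm dz)=\frac{r(y)f(y\mid z)}{d(z)}\,\mathrm dy\;Q^Z(\mathrm dz).
$$

This proves equation 5. Averaging this conditional law over $Q^Z$ returns the marginal $Q^Y=rP^Y$, which is equation 6.

**Uniqueness.** By randomization, positivity, and consistency, $P$ is the observed law of $(Y,Z)$ in trial arm $a$. The marginal $Q^Z$ is also observed, so $K$ and $d$ are identified. If $g\in\mathcal G$ solves $Kg=d$, then $K(g-r)=0$, and Assumption 3 gives $g=r$ up to a $P^Y$-null set. Thus $r$ is identified, and so is $Q=rP$. This completes (i) and (ii).

Under the moment condition, $Q^Y$ has a finite mean for almost every $x$. That mean is $\mu_a^{\mathrm{OBS}}(x)$ by definition, which proves equation 7. The target law of $X$ is observed, so equation 1 identifies $\tau_{\mathrm{OBS}}$ and $\psi_{\mathrm{OBS}}$. ∎

### A.3 Hypotheses Used

The proof does not invoke the relevance half of Assumption 2. It needs each trial arm to have positive probability given $X$, but not the uniform bound $\epsilon$. Outcome densities serve only to state the formulas. If $f(y\mid z)\,\mathrm dy$ is replaced by the regular conditional law $P(\mathrm dy\mid z)$, the same lines give $Q(\mathrm dy\mid z)=r(y)P(\mathrm dy\mid z)/d(z)$ without assuming that such densities exist.
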